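\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\KK{\mathbb{K}}
\def\GG{\mathbb{G}}
\def\1{\mathbf{1}}
\def\dd{\,{\rm d}}
\def\spn{\mathop{\rm span}}
\def\eop{\hfill$\square$\medskip}

\begin{document}
\title{On the Number of Points Needed to Make Score-Function Processes
Distribution Free}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kutoyants showed for several stochastic processes with one unknown parameter
that a weight and a change of time turn the limit residual process into a
Brownian bridge. Each increment of this bridge uses the residual noise at a
single point. We study how far this extends to the Gaussian limit with $d$
score functions whose common zeros form a null set. If several points are
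scanned at once, then $d(d-1)/2+1$ points always suffice to obtain $d$
independent Brownian bridges, and for some smooth scores fewer points do not.
For general linear transformations which lose no information and give a
process with a model-free law, the number of points per increment needed in
the worst case lies between $d$ and $Cd$, where $C$ is an absolute constant.
The upper bound uses the solution of the Kadison--Singer problem. Under
regularity conditions we obtain asymptotically distribution free tests for
small noise diffusions with a vector parameter, and an explicit two-point test
for one-parameter i.i.d.\ models whose score changes sign once.
\end{abstract}
\noindent MSC Classification: 62M02, 62G10, 62G20, 42C15.

\bigskip
\noindent{\sl Key words: goodness-of-fit tests, asymptotically distribution
free tests, score-function process, change of time, lower bounds,
Kadison--Singer problem.}

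\section{Introduction}

We study the limits of the score-function method of Kutoyants \cite{K}. This
is a method of constructing goodness-of-fit (GoF) tests which are
asymptotically distribution free (ADF), i.e., whose statistics have, under the
hypothesis, a limit law not depending on the model.

It is convenient to begin with i.i.d.\ observations with distribution function
$F(\vartheta,x)$, $\vartheta\in\RR^p$. Let $\hat F_n$ be the empirical
distribution function and $\hat\vartheta_n$ the maximum likelihood estimator
(MLE). In the regular case, after the substitution $t=F(\vartheta,x)$, the
process $\sqrt n(\hat F_n(x)-F(\hat\vartheta_n,x))$ converges to
$\hat W(\1_{[0,t]})$ (see \cite{Dar,Dur}), where
\begin{equation}
\label{res}
\hat W(f)=\int_0^1 f\dd W-\sum_{i=1}^d\langle f,h_i\rangle\int_0^1h_i\dd W
=\int_0^1\Pi_hf\dd W,\qquad f\in L^2=L^2[0,1].
\end{equation}
Here $W$ is a Wiener process, $d=p+1$, $h_1=1$, the functions
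$h_2,\ldots,h_d$ are the orthonormalized scores, and $\Pi_h$ is the projection
on the orthogonal complement $h^\perp$ of $h_1,\ldots,h_d$. For diffusion and
Poisson processes the {\it residual noise} \eqref{res} appears with $d=p$ and
without the constant function. We call $h=(h_1,\ldots,h_d)^\top$ a
{\it score system} if its components are orthonormal in $L^2$ and $h(t)\neq0$
for almost all $t$.

The tests of \cite{K} rest on the fact that for $d=1$
\begin{equation}
\label{one}
\hat W(h\1_{[0,t]})=B(\tau(t)),\qquad \tau(t)=\int_0^th(s)^2\dd s,
\end{equation}
where $B$ is a Brownian bridge. This transformation is local: the increment
${\rm d}B=h(t)\dd\hat W_t$ involves one point $t$. The last section of
\cite{K} notes that the construction fails for i.i.d.\ observations with one
parameter, which is a case of $d=2$. The general transformations of Khmaladze
\cite{Kh81,Kh16} work for every $d$, but there each increment contains
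integrals of the noise. Our goal is to find how many points an increment has
to involve. We consider two forms of this question.

The first stays close to \eqref{one}. A {\it scan of multiplicity at most $m$}
is a Borel function $\kappa:[0,1]\to\RR$ which, outside a null set, takes each
value at most $m$ times. Thus at time $s$ we read the points of
$\{\kappa=s\}$. For a weight $g\in(L^2)^d$ put
$U_i(s)=\hat W(g_i\1_{\{\kappa\leq s\}})$. We would like to have the equality
in law of processes
\begin{equation}
\label{br}
\bigl(U_1(s),\ldots,U_d(s)\bigr)_{s\in\RR}\ \stackrel{\rm law}{=}\
\bigl(B_1(\tau_1(s)),\ldots,B_d(\tau_d(s))\bigr)_{s\in\RR},
\end{equation}
where $B_1,\ldots,B_d$ are independent Brownian bridges and the clocks
$\tau_i$ are continuous distribution functions. Propositions \ref{P1} and
\ref{P3} show that the least multiplicity which allows \eqref{br} for every
score system is exactly
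$$
\frac{d(d-1)}2+1 .
$$

In the second form neither the type of transformation nor the resulting
process is prescribed. Let $Y$ be a Borel subset of $\RR$ with Lebesgue
measure; countable disjoint unions of intervals are regarded as such sets. An
{\it $m$-point transformation} is a bounded operator $A:L^2\to L^2(Y)$ of the
form
\begin{equation}
\label{mp}
(Af)(y)=\sum_{j=1}^ma_j(y)\,f(\gamma_j(y)),
\end{equation}
where $a_j$ and $\gamma_j:Y\to[0,1]$ are Borel, and preimages of null sets
under $\gamma_j$ are null. Applying \eqref{mp} to the noise gives the Gaussian
process $u\mapsto\hat W(A^*u)$, with covariance operator $A\Pi_hA^*$. We call
$A$ {\it lossless} if it is injective on $h^\perp$. Then the range of
$\Pi_hA^*$ is dense in $h^\perp$, so the new process determines $\hat W$.

Let $m(d)$ be the least $m$ such that all score systems of dimension $d$ admit
lossless $m$-point transformations $A_h$ with the same $Y$ and the same
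covariance $A_h\Pi_hA_h^*$. Formula \eqref{one} says that $m(1)=1$.
Propositions \ref{P2} and \ref{P4} give
\begin{equation}
\label{main}
d\ \leq\ m(d)\ \leq\ \min\left\{\frac{d(d-1)}2+1,\ 50000\,d\right\}.
\end{equation}
In particular $m(2)=2$, and no fixed number of points serves all dimensions.
The quadratic cost of scanning, however, can be avoided. The numerical
constant is not optimized, and we do not know the exact value of $m(d)$ for
$d\geq3$. Both lower bounds are worst-case bounds, and they concern the law of
the whole transformed process, not the law of a single statistic.

In Section 3 we pass from the limit to tests. In particular, for a regular
one-parameter i.i.d.\ model whose score changes sign once, the obstacle found
in \cite{K} disappears if the observations are ordered by the values of
$\partial F/\partial\vartheta$.

Let us mention the closest earlier work. Scanning families of sets were used
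by Khmaladze \cite{Kh93} together with the martingale transformation. For
small noise diffusions with a vector parameter an integral transformation is
given in \cite{K2}. The idea of sending the scores to standard ones by a
unitary operator is due to Khmaladze \cite{Kh16}; it was developed for
regression in \cite{Kh20} and recently for point processes in \cite{CKL}. The
operators there are finite rank perturbations of multiplications. We use the
same idea with operators of the form \eqref{mp}. Hjort and Koning \cite{HK}
obtain $d$ independent bridges from cumulative scores when the information
matrix grows proportionally to time. To our knowledge, transformations
\eqref{mp} with $m>1$ and lower bounds for them have not been considered in
this problem.

Lemma \ref{L2} below is a version, with disjoint supports, of the
representation of a measure with given moments as a mixture of finitely
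supported ones (see \cite{Win}, and \cite{Pin} for the two-point case). The
linear bound uses the theorem of Marcus, Spielman and Srivastava \cite{MSS}.
Its repeated use for halving a frame follows \cite{NOU}, and its application
to pairs follows \cite{BL}. Halving gives only approximate identities, and we
make them exact by an exchange along the de Bruijn graph.

\section{Score-Function Processes}

We first construct the scans, then the lossless transformations, and then we
prove the lower bounds. Below $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is
the $L^2$ or operator norm, $I_d$ is the unit matrix and $e_1,\ldots,e_d$ are
the coordinate vectors. Operators act on vector functions componentwise, and
partitions are understood up to null sets.

\subsection{Scanning with Several Points.}

A {\it strand} is a strictly increasing map $\gamma:(0,1)\to[0,1]$ together
with a function $w>0$ such that $\gamma$ sends the measure $w(s)\dd s$ to the
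Lebesgue measure on a Borel set $C$, its {\it carrier}. The map
$f\mapsto\sqrt w\,f\circ\gamma$ is then unitary from $L^2(C)$ onto
$L^2(0,1)$. A {\it bundle} is a finite family of strands with disjoint
carriers. It is {\it balanced} for a vector function $\phi$ if
\begin{equation}
\label{bal}
\sum_jw_j(s)\,\phi(\gamma_j(s))=0\qquad\hbox{for almost all }s.
\end{equation}

\begin{lemma}
\label{L1}
For a Borel function $g:Y\to\RR^D$ there are a countable partition of $Y$ into
sets $Y_n$ and linear subspaces $V_n$ such that $g\in V_n$ on $Y_n$, and the
set $\{y\in Y_n:g(y)\in V\}$ is null for every subspace $V\not\supset V_n$.
\end{lemma}
{\bf Proof.} Every set of positive measure contains such a piece of positive
measure: take a subspace of least dimension which $g$ visits with positive
measure on this set. A maximal disjoint family of such pieces is the required
partition. \eop

\begin{lemma}
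\label{L2}
Let $\phi:[0,1]\to\RR^D$ be integrable and $\int_0^1\phi\dd t=0$. Then $[0,1]$
can be partitioned into the carriers of countably many balanced bundles, each
having at most $D+1$ strands.
\end{lemma}
{\bf Proof.} Take a maximal family of such bundles with disjoint carriers. It
is countable, and by \eqref{bal} the uncovered set $H$ satisfies
$\int_H\phi\dd t=0$. Suppose that $H$ has positive measure. We obtain a
contradiction by finding one more bundle in $H$.

Let $t_1,t_2,\ldots$ be independent and uniform on $H$, and let
$\xi_j=\phi(t_j)$. Since $\Ex\xi_1=0$, a linear form which is nonnegative on
the support of $\xi_1$ vanishes on it. So the origin is interior to the convex
hull of the support, relative to its linear span. The same is then true for
some finite set of points of the support and for its small perturbations
within this span. Hence the event
$$
\Omega_k=\bigl\{0\in{\rm conv}(\xi_1,\ldots,\xi_k)\bigr\}
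$$
has positive probability for some $k$. Take the least such $k$. By
Carath\'eodory's theorem $k\leq D+1$. If $k=1$, then $\phi=0$ on a subset of
$H$ of positive measure and one strand suffices. Let $k\geq2$.

Almost surely on $\Omega_k$ no proper subfamily has $0$ in its convex hull.
Therefore $\sum\alpha_j\xi_j=0$ with all $\alpha_j>0$. This linear relation is
unique up to a factor, since a second one could be used to cancel a
coefficient while keeping the others nonnegative. So any $k-1$ of the vectors
form a basis of their span.

Apply Lemma \ref{L1} to $\phi$ on $H$. Choose pieces $H_1,\ldots,H_k$, not
necessarily distinct, such that $\Omega_k\cap\{t_j\in H_j,\ j\leq k\}$ has
positive probability, and denote their subspaces by $V_1,\ldots,V_k$. On this
event $\xi_j\in\spn(\xi_i,i\neq j)$. Conditioning on $t_i$, $i\neq j$, we see
that almost surely on it $V_j\subset\spn(\xi_i,i\neq j)$. Thus the span of
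$\xi_1,\ldots,\xi_k$ is the nonrandom space $V=V_1+\cdots+V_k$.

Fix a realization $z_1,\ldots,z_k$, with coefficients $\alpha_j$, which has
these properties and for which $z_j$ is in the essential range of $\phi$ on
$H_j$. The $z_j$ are distinct, so for small $\eta>0$ the sets
$C_j=\{t\in H_j:|\phi(t)-z_j|\leq\eta\}$ are disjoint and have measures
$l_j>0$. Let $\theta_j$, defined on $(0,l_j)$, be the quantile function of the
Lebesgue measure on $C_j$. Put
$$
\Psi_j(r)=\int_0^r\phi(\theta_j(v))\dd v=rz_j+\psi_j(r),\qquad0\leq r\leq l_j,
$$
and continue $\psi_j$ by constants outside $[0,l_j]$. The function $\psi_j$ is
$\eta$-Lipschitz with values in $V$. The map
$Z(r_2,\ldots,r_k)=\sum_{j\geq2}r_jz_j$ is an isomorphism onto $V$. With
$r_1=\alpha_1s$, the equation $\sum_{j=1}^k\Psi_j(r_j)=0$ becomes
$$
(r_2,\ldots,r_k)=s(\alpha_2,\ldots,\alpha_k)
-Z^{-1}\Bigl[\psi_1(\alpha_1s)+\sum_{j\geq2}\psi_j(r_j)\Bigr].
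$$
For small $\eta$ the right side is a contraction. Its fixed point satisfies
$r_j(0)=0$, and $r_j(s)-\alpha_js$ has Lipschitz constant $O(\eta)$. Hence the
$r_j$ are increasing and bi-Lipschitz, and $r_j(s)<l_j$ on some interval
$(0,s_0)$. Put $\gamma_j=\theta_j\circ r_j$ and $w_j=r_j'$. Differentiation of
$\sum\Psi_j(r_j(s))=0$ gives \eqref{bal}. After rescaling $s$ we have a
balanced bundle in $H$. \eop

Apply this lemma to $\phi=(h_ih_j)_{i<j}$, for which $D=d(d-1)/2$. Number the
bundles by $\beta=1,2,\ldots$ and put $\kappa=\beta+\gamma^{-1}$ on the
carrier of each strand $\gamma$ of bundle $\beta$. This scan has multiplicity
at most $D+1$, and by \eqref{bal} the continuous matrix function
$$
N(s)=\int_{\{\kappa\leq s\}}h(t)h(t)^\top\dd t
$$
is diagonal. For the weight $g=h$ we have
\begin{equation}
\label{cov}
\Ex\,U(s)U(s')^\top=N(s\wedge s')-N(s)N(s'),
\end{equation}
which is the covariance of the right side of \eqref{br} with $\tau_i=N_{ii}$.
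This proves our first result.

\begin{proposition}
\label{P1}
For every score system of dimension $d$ there is a scan of multiplicity at
most $d(d-1)/2+1$ such that \eqref{br} holds with $g=h$ and
$\tau_i(s)=\int_{\{\kappa\leq s\}}h_i^2\dd t$.
\end{proposition}

{\bf Example.} Let $d=2$ and $\kappa(t)=\int_0^th_1h_2\dd v$, and suppose that
$\kappa$ consists of finitely many strictly monotone branches. Since
$\kappa(0)=\kappa(1)=0$,
$$
N_{12}(s)=\int_0^1\1_{\{\kappa(t)\leq s\}}\dd\kappa(t)=0,
$$
so this explicit scan gives \eqref{br}. Its multiplicity is two if there are
two branches.

\subsection{Lossless Transformations.}

The {\it Gram matrix} of a family $u_1,\ldots,u_n\in\RR^d$ will mean the
$d\times d$ matrix $\sum u_ju_j^\top$. An orthogonal $n\times n$ matrix $Q$
transforms this family into the family $\sum_jQ_{ij}u_j$, $i\leq n$. Two
families of $n$ vectors are related in this way if and only if their Gram
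matrices coincide. We say that $Q$ {\it straightens} the family if every
transformed vector is a nonzero multiple of a coordinate vector.

Any family with a nonzero diagonal Gram matrix can be straightened. Indeed,
the number of positive diagonal entries is at most $n$. So we can assign each
of the $n$ places to one of these entries, using all of them, and share each
entry equally among its places.

Suppose now that $[0,1]$ is partitioned into the carriers of countably many
bundles, and that for each bundle and almost all $s$ the family
\begin{equation}
\label{fib}
u_j(s)=\sqrt{w_j(s)}\;h(\gamma_j(s))
\end{equation}
is straightened by a matrix $Q(s)$ with at most $m$ nonzero entries in each
row. The admissible pairs $((u_j),Q)$ form a semialgebraic set, so $Q$ can be
chosen as a semialgebraic, hence Borel, function of $(u_j)$ (definable choice,
\cite{vdD}, Chapter 6).

Let $Y'$ be the disjoint union of the parameter intervals of all strands. The
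map $f\mapsto(\sqrt{w_j}\,f\circ\gamma_j)$, followed by $Q(s)$ in each bundle,
is a unitary $m$-point transformation $O:L^2\to L^2(Y')$. The functions
$g_i=Oh_i$ have norm one, and the sets $Y_i'=\{g_i\neq0\}$ partition $Y'$. On
each of these sets we use \eqref{one}. Namely, if $\chi_i$ is the quantile
function of the density $g_i^2$, then $f\mapsto(f/g_i)\circ\chi_i$ is a
one-point unitary map of $L^2(Y_i')$ onto $L^2$ which sends $g_i$ to $1$. The
composition is a unitary $m$-point transformation
\begin{equation}
\label{A}
A:L^2\to(L^2)^d,\qquad Ah_i\equiv e_i,\quad i=1,\ldots,d.
\end{equation}
Thus $A\Pi_hA^*$ is the projection orthogonal to the constant functions, and
\begin{equation}
\label{B}
B_i(\tau)=\hat W\bigl(A^*(\1_{[0,\tau]}e_i)\bigr),\qquad0\leq\tau\leq1,
\end{equation}
are independent Brownian bridges. It remains to choose the bundles and the
matrices $Q$. We do it in two ways.

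\medskip
{\it First approach.} Take the bundles of Proposition \ref{P1}. The family
\eqref{fib} has a diagonal Gram matrix, which is nonzero because $h\neq0$.
This gives $m=d(d-1)/2+1$.

\medskip
{\it Second approach.} We take much larger bundles and sparse matrices $Q$.
We need the following theorem (\cite{MSS}, Theorem 1.4).

{\it Let $v_1,\ldots,v_n$ be independent finitely supported random vectors in
a Euclidean space, such that $\sum\Ex v_jv_j^\top$ is the identity and
$\Ex|v_j|^2\leq\delta$. Then with positive probability
$\|\sum v_jv_j^\top\|\leq(1+\sqrt\delta)^2$.}

\begin{lemma}
\label{L3}
Let $u_1,\ldots,u_{2n}$ have an invertible Gram matrix $G$, and let
$u_j^\top G^{-1}u_j\leq\eta$ for all $j$. Then they can be divided into two
groups of $n$ vectors whose Gram matrices satisfy
$\|2G_\pm-G\|\leq4(\sqrt\eta+\eta)\|G\|$.
\end{lemma}
{\bf Proof.} Arrange the vectors $G^{-1/2}u_j$ in pairs. To a pair $(a,b)$
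attach a random vector of $\RR^{2d}$ taking the four values
$\sqrt2(a,\pm b)$, $\sqrt2(b,\pm a)$ with equal probabilities. The theorem
applies with $\delta=4\eta$. In the outcome it provides, let the first
components define one group and the second components the other. The two
diagonal blocks give $2G_\pm\leq(1+2\sqrt\eta)^2G$ in the sense of quadratic
forms. Since $2G_+-G=-(2G_--G)$, the estimate follows. \eop

\begin{lemma}
\label{L4}
Let $L\geq1$, $M=(2^{14}+1)d$ and $n\leq2^LM$. Suppose that
$u_1,\ldots,u_n\in\RR^d$ have Gram matrix $2^LI_d$ and $|u_j|^2\leq2^{-14}$.
Then they are straightened by an orthogonal matrix with at most $3M$ nonzero
entries in each row.
\end{lemma}
{\bf Proof.} Add zero vectors so as to have $2^LM$ of them, and halve the
family $L$ times. A binary word $a$ of length $L-l$ labels a group of $2^lM$
vectors, whose Gram matrix we write as $2^l(I_d+E_a)$. Thus
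\begin{equation}
\label{mart}
E_\emptyset=0,\qquad E_a=\tfrac12(E_{a0}+E_{a1}).
\end{equation}
We claim that the halving can be done with
\begin{equation}
\label{err}
\|E_a\|\leq\tfrac18\,2^{-l/2}.
\end{equation}
Indeed, if this holds for $a$ and $l\geq1$, then Lemma \ref{L3} applies with
$\eta=\frac87\,2^{-14-l}<10^{-4}$. For $x=0,1$ it gives
$$
\|E_{ax}-E_a\|\leq4\cdot1.01\sqrt\eta\cdot\tfrac98\leq\tfrac5{128}\,2^{-l/2},
$$
and \eqref{err} follows for $ax$ because
$\frac18+\frac5{128}<\frac{\sqrt2}8$.

Now remove the added zeros. Each final group $b=b_1\ldots b_L$ has at most $M$
vectors. It has at least $3d$ vectors, since the trace of its Gram matrix is
at least $7d/8$. Its Gram matrix is close to $I_d$ but need not be diagonal.
To correct it, we sum the errors over the {\it suffixes} of $b$:
$$
\Phi(b)=\sum_{l=0}^{L-1}E_{b_{l+1}\ldots b_L},\qquad
\|\Phi(b)\|\leq\frac1{8(1-2^{-1/2})}<\frac12 .
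$$
Put $b'=b_2\ldots b_L$. By \eqref{mart} we have
$\frac12\Phi(b'0)+\frac12\Phi(b'1)=\Phi(b)-E_b$, and therefore
\begin{equation}
\label{split}
I_d+E_b=\Bigl[\tfrac12I_d+\Phi(b)\Bigr]
+\Bigl[\tfrac14I_d-\tfrac12\Phi(b'0)\Bigr]
+\Bigl[\tfrac14I_d-\tfrac12\Phi(b'1)\Bigr].
\end{equation}
The three matrices in brackets are positive definite. Hence an orthogonal
transformation inside the group $b$ turns it into three subfamilies with these
Gram matrices. Send them to the addresses $b$, $b'0$ and $b'1$ respectively.

The address $c=c_1\ldots c_L$ receives one subfamily from the group $c$, and
one from each of the groups $0c_1\ldots c_{L-1}$ and $1c_1\ldots c_{L-1}$.
Their total Gram matrix is exactly
$$
\tfrac12I_d+\Phi(c)+2\Bigl[\tfrac14I_d-\tfrac12\Phi(c)\Bigr]=I_d .
$$
So the vectors at each address can be straightened by a second orthogonal
transformation. Every row of the product of the two steps involves at most
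three of the final groups. \eop

To apply this lemma, take $L=d$ and $K=2^{14+L}d$. Divide $[0,1]$ into
intervals $J_1,\ldots,J_K$ with $\int_{J_k}|h|^2\dd t=d/K$. Let $\phi$ consist
of the entries of $hh^\top-|h|^2I_d/d$ on and above the diagonal, and of the
functions $|h|^2(\1_{J_k}-1/K)$, $k<K$. Lemma \ref{L2} gives balanced bundles
with at most $K+d^2\leq2^LM$ strands. For them the family \eqref{fib}
satisfies, with some $\lambda=\lambda(s)>0$,
$$
\sum_ju_ju_j^\top=\lambda I_d,\qquad
\sum_{j:\,\gamma_j(s)\in J_k}|u_j|^2=\frac{\lambda d}K,\quad k=1,\ldots,K.
$$
After multiplication by $(2^L/\lambda)^{1/2}$ it meets the conditions of Lemma
\ref{L4}. So we can take $m=3M=49155\,d$. The two approaches together give the
following result.

\begin{proposition}
\label{P2}
For every score system of dimension $d$ there is a unitary $m$-point
transformation \eqref{A} with
$m\leq\min\{d(d-1)/2+1,\ 50000\,d\}$. It is lossless and turns the residual
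noise into the $d$ independent Brownian bridges \eqref{B}.
\end{proposition}

\subsection{Lower Bounds.}

Both bounds come from one construction. Let $\KK\subset\RR$ be a countable
field and $n=d^4+d+1$. Take $v_1,\ldots,v_n\in\RR^d$ whose $nd$ coordinates
are algebraically independent over $\KK$. In particular, any $d$ of these
vectors are linearly independent. Let $\rho_k\in C^\infty$ be positive on
$(\frac{k-1}n,\frac kn)$ and zero elsewhere, and put
\begin{equation}
\label{ex}
q(t)=\sum_{k=1}^n\rho_k(t)\,v_k,\qquad G=\int_0^1qq^\top\dd t,\qquad
h=G^{-1/2}q .
\end{equation}
This is a $C^\infty$ score system. It belongs to the regular model
${\rm d}X_t=\vartheta^\top q(t)\dd t+\varepsilon\dd W_t$.

Given a real $d\times d$ matrix $\Lambda$, call a set
$S\subset\{1,\ldots,n\}$ {\it special} if for every $k\in S$ the vector $v_k$
is a zero of a nonzero polynomial with coefficients in the field
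$\KK(\Lambda,\,v_j,\,j\in S\setminus\{k\})$. The matrix $\Lambda$ may depend
on all the $v_k$.

\begin{lemma}
\label{L5}
For any $\Lambda$, the special sets of size at most $m$ cover at most $md^2$
indices.
\end{lemma}
{\bf Proof.} Choose such sets one after another, each containing an index not
covered before, until their whole union $T$ is covered. Suppose that this
takes $r$ steps. At each step adjoin the new vectors to the field one at a
time. Each of them raises the transcendence degree by at most $d$, and the
last one by at most $d-1$. Hence $\KK(\Lambda,v_j,j\in T)$ has transcendence
degree at most $d^2+d\,\#T-r$ over $\KK$. This degree is at least $d\,\#T$.
So $r\leq d^2$ and $\#T\leq md^2$. \eop

{\it Scans.} Take $\KK=\mathbb Q$ and $d\geq2$. Suppose that \eqref{br} holds
for the system \eqref{ex}, some weight $g$ and a scan of multiplicity at most
$D=d(d-1)/2$. Letting $s\to\infty$ we get $\hat W(g_i)=0$, so $g=\Lambda q$
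for some matrix $\Lambda$.

Divide $(-\infty,s]$ into finitely many intervals $J$. By \eqref{res} and the
Cauchy--Schwarz inequality, the increments of $U$ over them satisfy
$$
\Bigl|\sum_J\Ex\,U_i(J)U_j(J)-\int_{\{\kappa\leq s\}}g_ig_j\dd t\Bigr|
\leq d\,\max_J\int_{\{\kappa\in J\}}|g|^2\dd t .
$$
The level sets of $\kappa$ are null, so the right side tends to zero as the
division is refined. For the right side of \eqref{br} the same sums tend to
$\delta_{ij}\tau_i(s)$. Therefore
$$
\int_{\{\kappa\leq s\}}g_ig_j\dd t=\delta_{ij}\,\tau_i(s),\qquad s\in\RR .
$$
In particular the $g_i$ are orthonormal and $\Lambda$ is invertible.

Regard $t$ as a uniform random variable, and put
$p_k(s)=\Ex(\rho_k^2\,|\,\kappa=s)$ and
$\omega(v)=\bigl((\Lambda v)_i(\Lambda v)_j\bigr)_{i<j}\in\RR^D$. For almost
all $s$ with respect to the law of $\kappa$ we obtain
$$
\sum_kp_k(s)\,\omega(v_k)=0 .
$$
The conditional law of $t$ is carried by at most $D$ points, so the set
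$S=\{k:p_k(s)>0\}$ has at most $D$ elements. For $k\in S$ there is therefore a
nonzero linear form on $\RR^D$, with coefficients in
$\KK(\Lambda,v_j,j\in S\setminus\{k\})$, which vanishes at all $\omega(v_j)$,
$j\in S\setminus\{k\}$. It vanishes at $\omega(v_k)$ too. Its composition with
$\omega$ is a nonzero polynomial, because $\Lambda$ is invertible. Thus $S$ is
special. Every index lies in such a set, since $\rho_k\neq0$. Lemma \ref{L5}
gives $n\leq Dd^2$, which is false. So Proposition \ref{P1} cannot be
improved.

\begin{proposition}
\label{P3}
For every $d\geq2$ there is a $C^\infty$ score system for which no scan of
multiplicity at most $d(d-1)/2$ satisfies \eqref{br}, whatever the weight $g$
and the clocks $\tau_i$.
\end{proposition}

{\it General transformations.} Here the standard process is arbitrary. We show
first that its law determines the image of the scores.

\begin{lemma}
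\label{L6}
Let $h,h'$ be score systems of dimension $d$, and let $A,A'$ be $m$-point
transformations into $L^2(Y)$ with $A\Pi_hA^*=A'\Pi_{h'}A'^*$. Then
$Ah=R\,A'h'$ for an orthogonal matrix $R$.
\end{lemma}
{\bf Proof.} By assumption, $AA^*-A'A'^*$ is the integral operator with the
kernel
$$
k(y,z)=(Ah)(y)^\top(Ah)(z)-(A'h')(y)^\top(A'h')(z).
$$
Divide $Y$ into cells according to the dyadic intervals of length $2^{-l}$
which contain the $2m$ points $\gamma_j(y),\gamma'_j(y)$. If $u$ is supported
in a cell, then $A^*u$ and $A'^*u$ vanish outside the union of its intervals.
Hence $k=0$ almost everywhere on the product of two cells for which these
unions are disjoint.

Preimages of points under $\gamma_j,\gamma_j'$ are null. So for almost all
$(y,z)$ the points attached to $y$ differ from those attached to $z$, and
$(y,z)$ lies in such a product for large $l$. Thus $k=0$. This means that the
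operators $\Gamma c=c^\top Ah$ and $\Gamma'c=c^\top A'h'$ from $\RR^d$ to
$L^2(Y)$ satisfy $\Gamma\Gamma^*=\Gamma'\Gamma'^*$. Such operators differ by
an orthogonal factor. \eop

Suppose that $m(d)=m<d$. Fix one $C^\infty$ score system $h^0$, put
$g=A_{h^0}h^0$, and let $(Y_l,V_l)$ be given by Lemma \ref{L1} for $g$. Choose
a countable dense set ${\cal E}_l$ in each $V_l$, and let $\KK$ be generated
by the coordinates of all vectors of all ${\cal E}_l$. Now take the system
\eqref{ex} for this field, and write $A=A_h$, $c_k=A\rho_k$. By Lemma
\ref{L6} there is a matrix $\Lambda$ such that
\begin{equation}
\label{rel}
\sum_kc_k(y)\,v_k=\Lambda g(y)\qquad\hbox{for almost all }y.
\end{equation}
By \eqref{mp} at most $m$ of the numbers $c_k(y)$ are nonzero. Since $A$ is
lossless, its kernel has dimension at most $d$, so at least $n-d$ of the
functions $c_k$ are nonzero. Consequently at least $n-d$ indices are covered
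by the sets $S$, $\#S\leq m$, for which
$$
Y(S)=\{y:\ c_k(y)\neq0\hbox{ exactly for }k\in S\}
$$
has positive measure.

Each such $S$ is special. Indeed, choose $l$ such that $Y_l\cap Y(S)$ has
positive measure, and let $k\in S$. On this set, by \eqref{rel}, the vector
$\Lambda g$ lies in $\spn(v_j,j\in S)$ but not in
$\spn(v_j,j\in S\setminus\{k\})$. By Lemma \ref{L1} the whole of $\Lambda V_l$
lies in the first space. By density, $\Lambda e$ lies outside the second space
for some $e\in{\cal E}_l$. Hence
$$
v_k\in\spn\bigl(\Lambda e,\ v_j,\ j\in S\setminus\{k\}\bigr).
$$
This subspace has dimension at most $m<d$, so $v_k$ is a zero of a nonzero
linear form over the required field. Lemma \ref{L5} gives $n-d\leq d^3$, which
is false. This completes the proof of \eqref{main}.

\begin{proposition}
\label{P4}
Let $m<d$. Whatever the set $Y$ and the covariance operator on $L^2(Y)$, there
is a $C^\infty$ score system $h$ of dimension $d$ such that this operator is
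not equal to $A\Pi_hA^*$ for any lossless $m$-point transformation $A$. In
particular $m(d)\geq d$.
\end{proposition}

\section{Tests for two models}

\subsection{Small noise diffusion}

Under the hypothesis ${\cal H}_0$ we observe
$$
{\rm d}X_t=S(\vartheta,t,X_t)\dd t+\varepsilon\sigma(t,X_t)\dd W_t,\qquad
X_0=x_0,\quad0\leq t\leq1,
$$
where $\vartheta$ belongs to an open set $\Theta\subset\RR^d$ and
$\varepsilon\to0$. Let $x_t(\vartheta)$ be the solution for $\varepsilon=0$,
let the dot denote the derivative in $\vartheta$, and put
$$
q_\vartheta(t)=\frac{\dot S(\vartheta,t,x_t(\vartheta))}
{\sigma(t,x_t(\vartheta))},\qquad
{\rm I}(\vartheta)=\int_0^1q_\vartheta q_\vartheta^\top\dd t,\qquad
h_\vartheta={\rm I}(\vartheta)^{-1/2}q_\vartheta .
$$

${\cal R}.$ {\it The functions $S$ and $\sigma$ are continuous, $S$ has
bounded continuous derivatives of orders one and two in $(\vartheta,x)$, and
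$\sigma$ is Lipschitz in $x$ and bounded away from zero. For all $\vartheta$
the matrix ${\rm I}(\vartheta)$ is invertible and $q_\vartheta\neq0$ almost
everywhere. For each true value $\vartheta_0$ the MLE satisfies}
$$
\varepsilon^{-1}(\hat\vartheta_\varepsilon-\vartheta_0)
={\rm I}(\vartheta_0)^{-1/2}\int_0^1h_{\vartheta_0}\dd W+o_P(1).
$$
For conditions implying this expansion see \cite{K94}.

For each $\theta\in\Theta$ fix a transformation $A_\theta$ given by
Proposition \ref{P2} for $h_\theta$. It need not depend continuously on
$\theta$, so we use Le Cam's discretization. Let $\vartheta^*_\varepsilon$ be
the point of the lattice $\varepsilon\mathbb Z^d$ nearest to
$\hat\vartheta_\varepsilon$. On each of the countably many events
$\{\vartheta^*_\varepsilon=\theta\}$, $\theta\in\Theta$, define
$$
U_{\varepsilon,i}(\tau)=\int_0^1
\frac{A_\theta^*(\1_{[0,\tau]}e_i)(t)}{\varepsilon\,\sigma(t,X_t)}
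\Bigl[{\rm d}X_t-S(\hat\vartheta_\varepsilon,t,X_t)\dd t\Bigr],
$$
and put $U_\varepsilon=0$ if $\vartheta^*_\varepsilon\notin\Theta$. For fixed
$\theta$ the stochastic integral is an ordinary It\^o integral.

Fix $K>0$ and consider the lattice points with
$|\theta-\vartheta_0|\leq K\varepsilon$. Their number is bounded as
$\varepsilon\to0$. Put $\xi_\theta=\int_0^1h_\theta\dd W$, and let $B^\theta$
be the bridges \eqref{B} built from $W$, $h_\theta$ and $A_\theta$. Then
$\xi_\theta\sim{\cal N}(0,I_d)$ is independent of $B^\theta$. As $A_\theta$ is
unitary, on $\{\vartheta^*_\varepsilon=\theta\}$ we have
$$
\max_i\sup_\tau\bigl|U_{\varepsilon,i}(\tau)-B_i^\theta(\tau)\bigr|\leq
\left\|\frac{S(\hat\vartheta_\varepsilon,\cdot,X)-S(\vartheta_0,\cdot,X)}
{\varepsilon\,\sigma(\cdot,X)}-\xi_\theta^\top h_\theta\right\|=o_P(1).
$$
Here we used Taylor's formula, the uniform convergence of $X_t$ to
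$x_t(\vartheta_0)$ in probability, and the continuity of
$\theta\mapsto h_\theta$ in $L^2$.

The event $\{\vartheta^*_\varepsilon=\theta\}$ says that
$\varepsilon^{-1}(\hat\vartheta_\varepsilon-\vartheta_0)$ lies in a certain
unit cube. This vector differs by $o_P(1)$ from
${\rm I}(\vartheta_0)^{-1/2}\xi_\theta$, which has a fixed bounded density.
So, up to a set of vanishing probability, the event is independent of
$B^\theta$. For a bounded Lipschitz functional $\Psi$ we get
$$
\Ex\bigl[\Psi(U_\varepsilon)\1_{\{\vartheta^*_\varepsilon=\theta\}}\bigr]
=\Ex\Psi(B_1,\ldots,B_d)\;\Pb(\vartheta^*_\varepsilon=\theta)+o(1).
$$
Summing over $\theta$ and then letting $K\to\infty$, we arrive at the
following statement.

\begin{proposition}
\label{P5}
Under ${\cal H}_0$ and ${\cal R}$, the process $U_\varepsilon$ converges in
law in $C[0,1]^d$ to $d$ independent Brownian bridges. Hence the test
$\1_{\{\Delta_\varepsilon>c_\alpha\}}$ with
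$$
\Delta_\varepsilon=\int_0^1|U_\varepsilon(\tau)|^2\dd\tau,\qquad
\Pb\Bigl(\sum_{i=1}^d\int_0^1B_i(\tau)^2\dd\tau>c_\alpha\Bigr)=\alpha,
$$
is ADF and has asymptotic size $\alpha$.
\end{proposition}

This is a statement about the size only. We make no claim about the power for
an arbitrary choice of the family $A_\theta$.

\medskip
{\bf Example.} Let $S=\vartheta^\top q(t)$, $\Theta=\RR^d$ and $\sigma=1$.
Then one transformation $A$ serves all $\theta$, and the test has size exactly
$\alpha$ for every $\varepsilon$. If the true trend is a function $a\in L^2$
outside the model, then $U_\varepsilon$ acquires the shift
$\varepsilon^{-1}\int_0^\tau A\Pi_ha$. The shift is not identically zero, so
the test is consistent against this alternative.

\subsection{The case of i.i.d.\ observations}

Under ${\cal H}_0$ the observations $X_1,\ldots,X_n$ have a density
$f(\vartheta,x)$, $\vartheta\in\Theta=(a,b)$, which is positive on a fixed
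open interval ${\cal X}$ and zero elsewhere. Put $\ell=\ln f$, and let
${\rm I}(\vartheta)$ be the Fisher information.

${\cal R}_i.$ {\it The function $\ell$ is twice continuously differentiable in
$\vartheta$. Every point of $\Theta$ has a neighbourhood on which
$f\leq\bar f(x)$ and $|\dot\ell|+|\ddot\ell|\leq M(x)$, where
$\int(1+M^2)\bar f\dd x<\infty$. The score $\dot\ell(\vartheta,x)$ is negative
to the left of some point $x_\vartheta$ and positive to the right of it. The
MLE satisfies}
$$
\sqrt n(\hat\vartheta_n-\vartheta_0)=\frac1{{\rm I}(\vartheta_0)\sqrt n}
\sum_{j=1}^n\dot\ell(\vartheta_0,X_j)+o_P(1).
$$

The scan of the Example in Section 2.1 is here, up to a factor,
$\dot F(\vartheta,x)$. This function strictly decreases from zero and then
strictly increases back to zero. So the sets
$$
C(\vartheta,x)=\bigl\{y\in{\cal X}:\ \dot F(\vartheta,y)\leq
\dot F(\vartheta,x)\bigr\}
$$
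are nested intervals, and $\int_{C(\vartheta,x)}\dot\ell f\dd y=0$. Put
$g_1=1$, $g_2={\rm I}^{-1/2}\dot\ell$ and
\begin{align*}
U_{n,i}(x)&=\sqrt n\int_{C(\hat\vartheta_n,x)}g_i(\hat\vartheta_n,y)
\Bigl[{\rm d}\hat F_n(y)-f(\hat\vartheta_n,y)\dd y\Bigr],\\
\Delta_n&=\sum_{i=1}^2\int_{\cal X}U_{n,i}(x)^2\,g_i(\hat\vartheta_n,x)^2
f(\hat\vartheta_n,x)\dd x .
\end{align*}
The process $U_{n,2}$ is the score-function process of \cite{K} with
half-lines replaced by these intervals.

Let us find the limit under ${\cal H}_0$. Functions written without the
parameter are taken at $\vartheta_0$, and $\GG_n$ is the empirical process.
The functions $g_i(\vartheta,\cdot)\1_C$, with $\vartheta$ near $\vartheta_0$
and $C$ an interval, have polynomial bracketing numbers in $L^2(f)$. Hence
they form a Donsker class (\cite{vdV}, Theorem 19.5). Asymptotic
equicontinuity, Taylor's formula for $f$ and dominated convergence give,
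uniformly in $C$,
\begin{align*}
&\sqrt n\int_Cg_i(\hat\vartheta_n,y)
\Bigl[{\rm d}\hat F_n(y)-f(\hat\vartheta_n,y)\dd y\Bigr]=R_{n,i}(C)+o_P(1),\\
&R_{n,i}(C)=\GG_n(g_i\1_C)-\GG_n(g_2)\int_Cg_ig_2f\dd y .
\end{align*}
As $\vartheta\to\vartheta_0$, the functions $\dot F(\vartheta,\cdot)$ converge
uniformly, and the limit has finite level sets. So for each $x$ the
indicators of $C(\vartheta,x)$ converge almost everywhere. It follows that
$U_{n,i}(x)-R_{n,i}(C(\vartheta_0,x))\to0$ in probability for each $x$, while
the suprema of both terms are bounded in probability. Also $g_i^2f$ is
continuous in $\vartheta$ as an element of $L^1$. Therefore
$$
\Delta_n=\sum_{i=1}^2\int_{\cal X}R_{n,i}(C(\vartheta_0,x))^2g_i^2f\dd x
+o_P(1).
$$
The limit of $R_{n,i}(C)$ is $\hat W(h_i\1_C)$, where $\hat W$ is the noise
\eqref{res} on ${\cal X}$ with $h_i=g_i\sqrt f$. Along our scan the matrix $N$
in \eqref{cov} is diagonal, and after the two changes of time we obtain
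\begin{equation}
\label{lim}
\Delta_n\Longrightarrow\int_0^1B_1(\tau)^2\dd\tau+\int_0^1B_2(\tau)^2\dd\tau .
\end{equation}

Consider now an alternative density $p$ on ${\cal X}$ which is outside the
family. Suppose that $\hat\vartheta_n\to\bar\vartheta\in\Theta$ in probability
and that $\int Mp\dd x<\infty$, where $M$ is the envelope at $\bar\vartheta$.
Take all functions at $\bar\vartheta$. The same class is then
Glivenko--Cantelli, so in probability
$$
\frac{\Delta_n}n\longrightarrow\sum_{i=1}^2\int_{\cal X}D_i(x)^2g_i^2f\dd x,
\qquad D_i(x)=\int_{C(\bar\vartheta,x)}g_i\,(p-f)\dd y .
$$
If the limit is zero, then the continuous functions $D_1,D_2$ vanish. Let
$y_\pm$ be the two inverse branches of $\dot F$, and let $\nu_\pm$ be the
images under $\dot F$ of the measure $(p-f)\dd y$ on the two sides of
$x_{\bar\vartheta}$. We get
$$
\nu_-+\nu_+=0,\qquad\dot\ell(y_-)\,\nu_-+\dot\ell(y_+)\,\nu_+=0 .
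$$
Since $\dot\ell(y_-)<0<\dot\ell(y_+)$, this forces $\nu_\pm=0$ and $p=f$. So
the limit is positive, and we have proved our last result.

\begin{proposition}
\label{P6}
Under ${\cal H}_0$ and ${\cal R}_i$ the convergence \eqref{lim} holds, so the
test $\1_{\{\Delta_n>c_\alpha\}}$, with the threshold of Proposition \ref{P5}
for $d=2$, is ADF and has asymptotic size $\alpha$. It is consistent against
every density on ${\cal X}$ outside the family under which the MLE converges
in probability to a point of $\Theta$ and the envelope $M$ at this point is
integrable.
\end{proposition}

{\bf Example.} For the family ${\cal N}(\vartheta,1)$ the observations are
read in the order of increasing $|X_j-\bar X|$. For the exponential family
with mean $\vartheta$ they are read in the order of decreasing $Z_je^{-Z_j}$,
where $Z_j=X_j/\bar X$. The weights in the second process are $X_j-\bar X$ and
$Z_j-1$ respectively, and the two tests have the same threshold.

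\end{document}
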